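# When Is a Bayes Mixture Asymptotically Minimax? Worst Case Regret and Mean Curvature

Claude

*Autonomous unpublished manuscript*

***Abstract*—For the class of all memoryless sources, a slight modification of Jeffreys' prior gives a mixture whose worst case regret is within $o(1)$ of the minimax value. For which other target families does some prior do this? When none does, how much is lost, and which prior is best? And how can the loss be recovered?**

**We answer these questions for analytically parameterized compact families on a finite alphabet. Singularities and boundaries are allowed, and no sequence is excluded. In dimension $d$ the minimax regret is**
$$\frac d2\log\frac n{2\pi}+\log\int|I(\theta)|^{1/2}d\theta+o(1).$$
**The best worst case regret of a Bayes mixture is given by the same formula, with $|I(\theta)|$ replaced by the largest determinant of the observed information among data whose maximum-likelihood estimate is $\theta$. The two values agree if and only if the family is a minimal surface, meaning that its exponential mean curvature vanishes. Exponential families qualify, but so do many others. For every family, moving each source by $1/(2n)$ times the mean curvature makes a modified Jeffreys mixture asymptotically minimax for both worst case and expected regret.**

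**The criterion extends to Markov sources and continuous alphabets, and we decide it for all Bayesian networks and context trees. For Cauchy data the best mixture loses exactly one bit when the scale is known, and nothing when it is unknown.**

***Index Terms*—Bayes mixture, Jeffreys' prior, mean curvature, minimax regret, singular models, universal coding.**

## I. Introduction

A code, a betting scheme, or a sequential predictor for strings $x^n=(x_1,\ldots,x_n)$ is specified by a probability mass function $q(x^n)$. Let $M$ be a target family of sources and put $\hat p(x^n)=\max_{p\in M}p(x^n)$. We compare the minimax regret with the best that a Bayes mixture $q_W(x^n)=\int_M p(x^n)W(dp)$ can do:
$$r_n=\min_q\max_{x^n}\log\frac{\hat p(x^n)}{q(x^n)},\qquad b_n=\inf_W\max_{x^n}\log\frac{\hat p(x^n)}{q_W(x^n)}.$$
The prior $W$ is any probability measure on $M$ and may depend on $n$. Logarithms are natural.

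Shtarkov [17] showed that $r_n=\log\sum_{x^n}\hat p(x^n)$. Xie and Barron [23] set out to reach this value with mixtures, and they succeeded for the whole probability simplex. Their prior is Jeffreys' prior with a little extra mass near the boundary, and the same mixture is asymptotically minimax for expected regret [22]. For compact interior parts of smooth families, the corresponding values were found by Clarke and Barron [6] and Rissanen [16]. Grünwald and Harremoës [9] examine the passage to the whole parameter space of an exponential family.

The closest earlier work is that of Takeuchi and Barron [18]. They show that modified Jeffreys mixtures are asymptotically minimax for exponential families; see [20] for Markov sources. For other families they observe that the regret contains the log ratio of the observed and Fisher information determinants, and conclude that Jeffreys' mixture exceeds the minimax level. Their remedy is to enlarge the family by exponential tilting along the entries of the observed information. Another remedy is to allow signed priors [3]. This leaves open the value of $b_n$, and whether some other prior on $M$ could succeed. It also suggests that exponential families are the dividing line.

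They are not. A first hint lies in the side-information problem of [23, Sec. IX]. If the side information there is given the uniform distribution, the resulting joint family is not exponential, yet its modified Jeffreys mixture is asymptotically minimax. In square-root coordinates this family lies on a product of equal spheres, a classical minimal surface.

We determine $b_n$ and $r_n$ to within $o(1)$ and identify the best prior. We prove that $b_n-r_n\to0$ exactly when the trace of the exponential curvature of Efron [8] and Amari [2] vanishes. We also show that the enlargement in [18] can be replaced by a deterministic displacement of order $1/n$, which adds no parameters.

Several ingredients have precedents. Resolution of singularities was brought into Bayesian asymptotics by Watanabe [21]. The passage from a determinant to a trace is the one used in optimal design by Kiefer and Wolfowitz [11]. Shifts of order $1/n$ out of the model occur in Komaki's predictive densities [12], where they follow the mixture mean curvature, and in the flattened plug-in rule of [13]. The intrinsic curvature studied in [15] is a different quantity from the one used here.

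Section II gives definitions and Section III states the main results, which are proved in Sections IV and V. Sections VI–VIII contain applications, and Section IX treats continuous alphabets. The lemmas are in the Appendix.

## II. Preliminaries

Until Section VIII the sources are memoryless, and $M$ is a subset of the simplex $\Delta$ of distributions on $\{1,\ldots,m\}$. We call $M$ *tame* if it is compact and subanalytic, its dimension $d$ is at least one, and its strictly positive members are dense in it.

The compact subanalytic sets are the finite unions of images of closed cubes under maps analytic in a neighborhood of the cube. The maps need not be one-to-one or of full rank. Thus finite mixtures and Bayesian networks with hidden nodes are tame, with their full parameter spaces. We use three standard facts.

**(F1)** Let $A$ be a bounded subanalytic set of dimension $d$. Then $\bar A\setminus A$ has dimension less than $d$, as does the set of points of $A$ near which it is not a $d$-dimensional analytic manifold. Such sets have $d$-dimensional measure zero. The image of a compact analytic manifold under an analytic map is subanalytic, with dimension equal to the largest rank of the map [4].

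**(F2)** A compact subanalytic set in $\mathbb R^m$ of dimension $d$ is the image, under an analytic map $\varphi$, of a compact analytic manifold $Z$ without boundary whose components have dimension at most $d$ [4, Theorem 0.1]. By resolution of singularities [5], [10], we may assume that in suitable coordinates centered at any point of $Z$, each coordinate function $\varphi_y$ is either identically zero or a monomial times a nonvanishing analytic function.

**(F3)** For a compact subanalytic set of dimension $d$ there is a constant $C$ such that its intersection with any ball of radius $\rho$ has $d$-dimensional measure at most $C\rho^d$ [24].

Let $M^\circ$ consist of the strictly positive $p$ near which $M$ is a $d$-dimensional analytic manifold. It is open in $M$. By (F1), the remainder $S=M\setminus M^\circ$ is compact and has $d$-dimensional measure zero.

In local coordinates $\theta$ on $M^\circ$, write
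$$s_\theta(y)=\nabla\log p_\theta(y),\qquad j_\theta(y)=-\nabla^2\log p_\theta(y).$$
For $\nu\in\Delta$ the observed information is $J(\theta,\nu)=E_\nu j_\theta$. The Fisher information $I(\theta)=J(\theta,p_\theta)$ is positive definite. Jeffreys' measure on $M^\circ$ is $\omega=|I(\theta)|^{1/2}d\theta$, where $|\cdot|$ denotes the determinant. Its total mass $\Omega$ will be shown to be finite. We put $W_J=\omega/\Omega$ and $q_J=q_{W_J}$.

A string of type $\nu$ has $p(x^n)=\exp nL_\nu(p)$, where $L_\nu(p)=E_\nu\log p$. The *cell* of $p\in M^\circ$, called a logarithmic Voronoi cell in [1], is
$$\mathcal C(p)=\{\nu\in\Delta: L_\nu(p)\ge L_\nu(p')\text{ for all }p'\in M\}.$$
It suffices to test strictly positive $p'$, because these are dense and $\exp L_\nu$ is continuous. Hence the cell is compact and convex, and the set of pairs $(p,\nu)$ with $\nu\in\mathcal C(p)$ is closed in $M^\circ\times\Delta$. The cell contains $p$. We call $(1-a)\nu+ap$ an *inner point* of the cell when $\nu\in\mathcal C(p)$ and $0<a\le1$.

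On the cell, $E_\nu s_\theta=0$ and $J(\theta,\nu)$ is positive semidefinite. Define
$$G(p,\nu)=I(\theta)^{-1}J(\theta,\nu),\qquad \beta(p)=\max_{\nu\in\mathcal C(p)}|G(p,\nu)|^{1/2}.$$

Next let $h(y)=\operatorname{tr}(I^{-1}j_\theta(y))-d$. The *mean curvature* $H_p$ is the residual of $h$ after regression on the scores:
$$H_p(y)=h(y)-s_\theta(y)^TI^{-1}E_p[s_\theta h].$$
Thus $E_pH_p=0$ and $E_p[s_\theta H_p]=0$. A change of coordinates alters $G$ by a similarity and $h$ by a combination of scores, so $\beta$ and $H$ do not depend on the coordinates. Up to sign, $H$ is the trace of the exponential embedding curvature [2]. We call $M$ *minimal* if $H_p=0$ for all $p\in M^\circ$.

For $\nu\in\mathcal C(p)$ we have
$$\operatorname{tr}G(p,\nu)=d+E_\nu H_p,\qquad |G(p,\nu)|\le\exp E_\nu H_p. \tag{1}$$
The identity needs only $E_\nu s_\theta=0$. The inequality follows by applying $t\le e^{t-1}$ to the eigenvalues of $G$.

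*Theorem 0:* The function $\beta$ is continuous on $M^\circ$. It satisfies $\beta(p)\ge1$, with equality if and only if $H_p=0$.

*Proof:* Upper semicontinuity follows from the closedness noted above. Lower semicontinuity follows from Lemma 3(b), since inner points are dense in the cell. The choice $\nu=p$ gives $\beta\ge1$, and (1) gives equality when $H_p=0$.

Suppose $H_p\ne0$. The distribution $\nu_t=p(1+tH_p)$ has mean score zero, so it lies in $\mathcal C(p)$ for small $t$ by Lemma 3(a). By (1),
$$|G(p,\nu_t)|=1+tE_pH_p^2+O(t^2),$$
which exceeds one for small positive $t$. □

## III. Main Results for Tame Families

Throughout, $M$ is tame and $\kappa_n=\frac d2\log\frac n{2\pi}$.

*Theorem 1:* The integral $B=\int\beta\,d\omega$ is finite, and
$$b_n=\kappa_n+\log B+o(1).$$
Every sequence of priors with maximum regret $b_n+o(1)$ converges weakly to $\beta\omega/B$.

*Theorem 2:* The minimax regret and the minimax expected regret satisfy
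$$r_n=\kappa_n+\log\Omega+o(1), \tag{2}$$
$$\min_q\max_{p\in M}\mathbb E_p\log\frac{p(X^n)}{q(X^n)}=\kappa_n-\frac d2+\log\Omega+o(1). \tag{3}$$
Jeffreys' mixture is asymptotically maximin for both problems: its regret and its expected regret, averaged under Jeffreys' prior, attain these values.

Moreover, there are numbers $\varepsilon_n\to0$, priors $V_n$ on $M$, and compactly supported continuous functions $\chi_n:M^\circ\to[0,1]$ tending pointwise to one, such that
$$\tilde q_n(x^n)=(1-\varepsilon_n)\int\prod_{t=1}^n p(x_t)\Big(1+\frac{\chi_n(p)H_p(x_t)}{2n}\Big)W_J(dp)+\varepsilon_nq_{V_n}(x^n) \tag{4}$$
is a probability mass function that is asymptotically minimax for both problems.

Together with Theorem 0, these give the criterion.

*Theorem 3:* We have
$$\lim_{n\to\infty}(b_n-r_n)=\log\int\beta\,dW_J.$$
Some sequence of Bayes mixtures over $M$ is asymptotically minimax if and only if $M$ is minimal.

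*Remark 1:* Formula (2) is the one anticipated in [23, Remark 4]. Here it holds with singularities and boundaries included. The maximin property also shows that the two game values compared in [23, Remark 5] agree asymptotically for every tame family. When $M$ is minimal, (4) is an ordinary Bayes mixture.

*Remark 2:* On the simplex, Jeffreys' mixture is asymptotically maximin, is asymptotically minimax after modification, and has asymptotically constant regret in the interior. In general these properties separate. The first always holds and the second characterizes minimal families. The third forces an exponential family.

Indeed, by Lemma 4 the regret at types approaching an inner point $\nu$ is $r_n+\frac12\log|G(p,\nu)|+o(1)$. Suppose $|G|=1$ throughout the cells, and take $\nu=p(1+tf)$ with $f$ orthogonal to the constants and scores. Then the diagonalizable matrix $I^{-1}E_p[fj_\theta]$ has only zero eigenvalues, so it vanishes. The entries of $j_\theta$ therefore lie in the span of the constants and scores. That span is then locally constant in $\theta$, so each component of $M^\circ$ is open in an exponential family. For $d=1$ the condition $H=0$ already gives this conclusion.

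*Remark 3:* For $2\le d\le m-2$, minimal families are plentiful. Split $\mathbb R^m=\mathbb R\mathbf 1\oplus T\oplus T'$ with $\dim T=d$, and let $p_\theta\propto\exp(\theta+F(\theta))$ with $\theta\in T$ and $F(\theta)\in T'$. The constants and scores span a complement of $T'$. So $H=0$ is the system
$$\sum_{i,k}(I^{-1})_{ik}\,\partial_i\partial_kF=0,$$
whose coefficients are analytic in $(\theta,F,\nabla F)$. By the Cauchy–Kovalevskaya theorem it has a local solution for arbitrary analytic values of $F$ and $\partial_dF$ on $\{\theta_d=0\}$. Only affine $F$ give exponential families.

*Remark 4:* Unless $\beta$ is constant, Jeffreys' prior is not the best prior. By (5) below, priors converging weakly to $W_J$ exceed $r_n$ asymptotically by at least $\log\sup\beta$.

*Remark 5:* The boundary term in (4) comes from (F2) and is not in closed form. We claim no rate for the $o(1)$ terms and no bound on computation time.

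## IV. Proof of the Main Theorem

We first prove the lower bound in Theorem 1. Suppose that, along a subsequence, priors $W_n$ have maximum regret at most $\kappa_n+\rho+o(1)$ and converge weakly to $W$. We claim that
$$W\ge e^{-\rho}\beta\,\omega\quad\text{on }M^\circ. \tag{5}$$

Fix $p_0=p_{\theta_0}\in M^\circ$, an inner point $\nu_0$ of its cell, and $0<\varepsilon<1/2$. Take $J_0$, $U$, $U_1$, and $\delta$ from Lemma 3, and write $\|u\|^2=u^TJ_0u$. For $\theta\in U_1$ let $x^n$ be the string given by Lemma 3(c). Taylor's theorem gives, uniformly for $\theta'\in U$,
$$\log\frac{p_{\theta'}(x^n)}{p_\theta(x^n)}\le C'\|\theta'-\theta\|-\frac{n(1-\varepsilon)}2\|\theta'-\theta\|^2\le O(1/n)-\frac{n(1-2\varepsilon)}2\|\theta'-\theta\|^2.$$
For $p\notin U$ and large $n$, we have
$$p(x^n)\le e^{-n\delta}p_0(x^n)\le2e^{-n\delta}p_\theta(x^n).$$
Since $\hat p(x^n)\ge p_\theta(x^n)$, the assumed regret bound implies
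$$e^{-\rho}-o(1)\le\Big(\frac n{2\pi}\Big)^{d/2}\int_U e^{-n(1-2\varepsilon)\|\theta'-\theta\|^2/2}\,W_n(d\theta'), \tag{6}$$
uniformly for $\theta\in U_1$.

Integrate (6) over $\theta$ in a compact set $Q\subset U_1$. For each $\theta'$ the Gaussian integral, including the factor $(n/2\pi)^{d/2}$, is at most $(1-2\varepsilon)^{-d/2}|J_0|^{-1/2}$. It tends to zero uniformly for $\theta'$ outside any fixed neighborhood of $Q$. Apply weak convergence to closed neighborhoods of $Q$, and let them shrink to $Q$. This gives
$$W(Q)\ge e^{-\rho}(1-2\varepsilon)^{d/2}|J_0|^{1/2}\int_Qd\theta.$$

We may take $\varepsilon$ arbitrarily small and $|J_0|^{1/2}$ arbitrarily close to $\beta(p_0)|I(\theta_0)|^{1/2}$. Since $\beta$ and $I$ are continuous, for each $\eta>0$ every point of $M^\circ$ has a neighborhood on which $W\ge(1-\eta)e^{-\rho}\beta\omega$. This proves (5), and in particular $\rho\ge\log B$.

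Lemma 1 supplies a prior, the normalized image of $\lambda$, whose maximum regret is at most $\kappa_n+O(1)$. Priors on $M$ form a weakly compact set, so (5) shows that $\Omega\le B<\infty$. It also shows that
$$\liminf(b_n-\kappa_n)\ge\log B.$$
If $\rho=\log B$, both sides of (5) are probability measures and must coincide. This will give the last assertion of the theorem.

For the upper bound, fix $\varepsilon>0$ and take $K$ and $V$ from Lemma 2. We use the notation $q_V$ also for measures that are not normalized. We claim that, uniformly over all strings,
$$q_{\beta\omega+V}(x^n)\ge(1-o(1))e^{-\kappa_n}\hat p(x^n). \tag{7}$$
Suppose a sequence of strings violates (7) by a fixed factor. By Lemma 2(a), their maximum-likelihood estimates eventually lie in $K$. Along a subsequence the estimates converge to some $p\in K$ and the types to some $\nu$. Lemma 4 gives $\nu\in\mathcal C(p)$ and
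$$\liminf e^{\kappa_n}\frac{q_{\beta\omega}(x^n)}{\hat p(x^n)}\ge\frac{\beta(p)}{|G(p,\nu)|^{1/2}}\ge1,$$
a contradiction.

Normalizing in (7) gives $b_n\le\kappa_n+\log(B+\varepsilon)+o(1)$. Since $\varepsilon$ is arbitrary, Theorem 1 follows. □

## V. A Modification of Jeffreys' Mixture

We now prove Theorem 2, beginning with the worst case upper bound. Fix $\varepsilon>0$ and take $K$ and $V$ from Lemma 2. Let $\chi:M^\circ\to[0,1]$ be continuous, compactly supported, and equal to one on $K$. Put $v_p=\chi(p)H_p/2$.

For large $n$ each $p(1+v_p/n)$ is a probability mass function. Let $\tilde q$ be their mixture with respect to $\omega$, plus $q_V$, divided by the total mass $\Omega+V(M)$. The argument for (7) applies again, because for $p\in K$ Lemma 4 and (1) give the lower limit
$$\frac{\exp(E_\nu H_p/2)}{|G(p,\nu)|^{1/2}}\ge1.$$
Hence
$$\max_{x^n}\log\frac{\hat p(x^n)}{\tilde q(x^n)}\le\kappa_n+\log(\Omega+\varepsilon)+o(1). \tag{8}$$

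For the worst case lower bound, put $Y_n=\log(\hat p/q_J)-\kappa_n-\log\Omega$. Under any $p\in M^\circ$, the law of large numbers and Lemma 4 give $Y_n\to0$ almost surely. Shtarkov's formula and Fatou's lemma yield
$$\liminf\frac{e^{r_n-\kappa_n}}\Omega=\liminf\int\mathbb E_pe^{Y_n}\,W_J(dp)\ge1. \tag{9}$$
Together, (8) and (9) prove (2).

We turn to expected regret. Let $\Lambda_n=\log(\hat p(X^n)/p(X^n))$, let $\nu$ be the type of $X^n$, and let
$$P_n=n\sum_y\frac{(\nu(y)-p(y))^2}{p(y)}.$$
For positive $p$ we have $0\le\Lambda_n\le nD(\nu\|p)\le P_n$ and $\mathbb E_pP_n=m-1$. The second moment of $P_n$ is bounded on compact subsets of $M^\circ$.

Consider any sequence of sources converging in $M^\circ$. The maximum-likelihood estimate is consistent by Lemma 3(a), and Taylor expansion gives
$$\Lambda_n=\tfrac n2(E_\nu s_\theta)^TI^{-1}(E_\nu s_\theta)+o_P(1).$$
By the central limit theorem and uniform integrability,
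$$\mathbb E_p\Lambda_n\to d/2\quad\text{uniformly on compact subsets of }M^\circ. \tag{10}$$
Using (8) and (10) for $p\in K$, and Lemma 2(b) for $p\notin K$, we obtain
$$\max_{p\in M}\mathbb E_p\log\frac{p(X^n)}{\tilde q(X^n)}\le\kappa_n-\frac d2+\log(\Omega+\varepsilon)+o(1). \tag{11}$$

It remains to show that $q_J$ is maximin. In the coordinates $\sqrt p$, the measure $\omega$ is $2^d$ times Euclidean $d$-dimensional measure on a subanalytic set. Also $D(\nu\|p')\ge\sum_y(\sqrt{\nu(y)}-\sqrt{p'(y)})^2$. Therefore (F3) gives
$$q_J(x^n)=e^{nL_\nu(\nu)}\int e^{-nD(\nu\|p')}W_J(dp')\le Cn^{-d/2}e^{nL_\nu(\nu)}.$$
Since $\hat p\ge p$, it follows that $Y_n\ge-C'-P_n$. Thus for each $p\in M^\circ$ the negative parts of $Y_n$ are uniformly integrable, so $\liminf\mathbb E_pY_n\ge0$. Also $\mathbb E_pY_n\ge-C'-m$. By Fatou's lemma,
$$\sum_{x^n}q_J(x^n)\log\frac{\hat p(x^n)}{q_J(x^n)}\ge\kappa_n+\log\Omega-o(1).$$
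This is the maximin property for worst case regret.

Subtract $\int\mathbb E_p\Lambda_n\,W_J(dp)$, which tends to $d/2$ by (10) and bounded convergence. What remains on the left is the Bayes risk of $W_J$ for expected regret, a lower bound on the minimax value. With (11), this proves (3) and the second maximin property.

Finally, let $\varepsilon\to0$ and let the sets $\{\chi=1\}$ exhaust $M^\circ$, slowly enough with $n$ that the remainders in (8) and (11) still vanish. This gives (4). □

## VI. Application in Gambling and Side Information

Let the letters be pairs $(u,y)$, with $k\ge2$ values of the side information $u$ and $l\ge2$ values of $y$. Fix a positive distribution $\alpha$, and let $M$ consist of the sources $p(u,y)=\alpha(u)\theta(y|u)$. Here $d=k(l-1)$. The family is not exponential, since the logarithms of its positive members span a space of dimension $kl>d+1$.

The cell of $p$ consists of all $\nu$ with conditionals $\theta$, and
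$$|G(p,\nu)|=\prod_u\big(\nu(u)/\alpha(u)\big)^{l-1}.$$
This is largest when the marginal of $\nu$ is uniform. Hence
$$b_n-r_n\to\frac d2D(\text{uniform}\,\|\,\alpha),$$
and $M$ is minimal exactly when $\alpha$ is uniform. For every $\alpha$, the value of $b_n$ agrees asymptotically with the side-information value in [23, Sec. IX].

Next consider a gambler who competes with the constant rebalancings $p_\theta=\sum_{i=1}^k\theta_ip_i$ of $k$ given betting schemes. Suppose every outcome is backed by some scheme, and each scheme backs an outcome that no other backs.

For $\nu\in\mathcal C(p_\theta)$ the likelihood equations read $E_\nu[p_i/p_\theta]=1$. For a tangent vector $u$, the Cauchy–Schwarz inequality gives
$$u^TJu=E_\nu\Big(\sum_iu_i\frac{p_i}{p_\theta}\Big)^2\le\sum_i\frac{u_i^2}{\theta_i}.$$
Equality holds for all $u$ when $\nu$ puts mass $\theta_i$ on a private outcome of scheme $i$, and this $\nu$ is in the cell. So the best limiting prior is the Dirichlet$(1/2,\ldots,1/2)$ prior used by Cover and Ordentlich [7], and
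$$b_n=\frac{k-1}2\log\frac n{2\pi}+\log\frac{\Gamma(1/2)^k}{\Gamma(k/2)}+o(1),$$
however much the schemes overlap. If two schemes share an outcome, the inequality is strict at $\nu=p_\theta$ for some $u$. Then $\beta>1$, and no mixture is asymptotically minimax.

## VII. Application in Prediction with Bayesian Networks

Consider a directed acyclic graph whose node $i$ takes $m_i\ge2$ values and has parent set $\mathrm{pa}(i)$. Let $M$ contain all distributions of the form $\prod_i\theta_i(y_i|y_{\mathrm{pa}(i)})$.

*Corollary 1:* An asymptotically minimax sequence of Bayes mixtures exists if and only if any two nodes with a common child are adjacent.

*Proof:* If the condition holds, $M$ is a decomposable graphical model, whose positive part is an exponential family [14]. In natural parameters $j_\theta(y)$ does not depend on $y$, so $H=0$.

Otherwise, let $a$ and $b$ be nonadjacent nodes with a common child. Whenever $E_\nu s_\theta=0$, the matrix $G$ is block diagonal, with one block for each node and parent configuration. Summing their traces gives
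$$\operatorname{tr}G=E_\nu f,\qquad f(y)=\sum_i\frac{m_i-1}{p(y_{\mathrm{pa}(i)})}.$$
Take a positive product distribution $p$ whose marginals $p_a$ and $p_b$ are not uniform, and put
$$g(y)=\Big(\frac1{p_a(y_a)}-m_a\Big)\Big(\frac1{p_b(y_b)}-m_b\Big).$$
Each factor has mean zero. The function $g$ is orthogonal to the scores of node $i$. To see this, average over $y_i$ if $i\notin\{a,b\}$, and otherwise average over the other member of the pair.

Applying (1) to $\nu=p(1+tg)$ now gives
$$E_p[gH_p]=E_p[gf]=\operatorname{Var}\frac1{p_a}\,\operatorname{Var}\frac1{p_b}\sum_{i:\,a,b\in\mathrm{pa}(i)}(m_i-1)\prod_{c\in\mathrm{pa}(i)\setminus\{a,b\}}m_c>0.$$
So $M$ is not minimal. □

## VIII. Application in Data Compression

Sources with memory require only a few changes. Fix a strongly connected directed graph and an initial vertex. A source assigns probabilities $p(y)$ to the edges $y$, summing to one over the edges leaving each vertex. Strings are paths, and types are edge frequencies. Let $M$ be a tame set of such vectors $p$.

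A *coboundary* is a function on edges of the form $\psi(\text{head})-\psi(\text{tail})$. A *flow* is a distribution on edges under which all coboundaries have mean zero. For positive $p$, let $\mu_p$ be the stationary flow of the chain.

The cell $\mathcal C(p)$ now consists of the flows $\nu$ for which $p$ maximizes $L_\nu$. We use $\mu_p$ in place of $p$ in defining inner points, and put $I=J(\theta,\mu_p)$. The function $H_p$ is the residual of $h$ in $L^2(\mu_p)$ after regression on constants, scores, and coboundaries.

*Theorem 4:* With these definitions, Theorems 0, 1, and 3 and formula (2) hold.

*Proof:* Relation (1) holds on the cell, and $\mu_p(1+tH_p)$ is a flow with mean score zero for small $t$. Lemmas 1 and 2(a) use only the form of the likelihood. Lemma 3(a) holds because $p$ is the only maximizer of $L_{\mu_p}$. Lemma 4 holds because limits of types are flows.

In Lemma 3(b), replace $\nabla p_{\theta_0}$ by the derivative of $\mu_{p_\theta}$ at $\theta_0$. Differentiating the identity $E_{\mu_{p_\theta}}s_\theta=0$ shows that the linear system again has matrix $I$ at $\theta_0$.

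For Lemma 3(c), write the positive flow $n\nu_\theta$ as a nonnegative combination of simple cycles and round the coefficients down. For large $n$ this gives a connected Eulerian multigraph with $n-O(1)$ edges. Traverse it from the initial vertex and extend the path to length $n$. The edge counts differ from $n\nu_\theta$ by $O(1)$.

In proving (8), first add to $H_p$ the coboundary that makes its conditional mean zero at every vertex. This coboundary exists and is continuous in $p$, because the chain is irreducible and $E_{\mu_p}H_p=0$. It changes no mean under a flow. Finally, (9) follows with the ergodic theorem in place of the law of large numbers. □

We apply this to context trees on an alphabet of size $k\ge2$. Write pasts with the most recent letter first. A tree is a finite set of words, the *contexts*, such that each past begins with exactly one of them. Prefixes of contexts, including the contexts themselves, are *nodes*.

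The family $M$ contains all sources for which the law of the next letter depends only on the context. The vertices of the graph are the pasts truncated at the depth of the tree. The tree is a *finite-state machine* if the current context and the next letter determine the next context. Takeuchi and Kawabata [19] showed that this property characterizes the tree models that are exponential families.

*Corollary 2:* A tree model has an asymptotically minimax sequence of Bayes mixtures if and only if the tree is a finite-state machine.

*Proof:* For a flow with mean score zero,
$$\operatorname{tr}G=(k-1)E_\nu f,\qquad f(x)=1/\mu_p(\text{context of }x).$$
For a finite-state machine, the context marginal of such a flow is stationary for the irreducible chain on contexts. It therefore equals that of $\mu_p$, so $G$ is the identity and $\beta=1$.

Conversely, suppose $H=0$. Then $E_\nu f$ is constant on the flows with mean score zero, so $f$ is the sum of a constant, a coboundary, and a combination of scores.

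Take a positive memoryless $p$, and let $e_w(x)=1\{x\text{ begins with }w\}/p(w)$. For letters $a,b$ and a word $t$,
$$e_{bt}(ax)=e_t(x)+\Big(\frac{1\{a=b\}}{p(b)}-1\Big)e_t(x).$$
On the edge from $x$ to $ax$, the difference $e_{bt}(ax)-e_{bt}(x)$ is a coboundary. Now $f$ is the sum of $e_w$ over the contexts $w$. Iterating the identity shows that, up to a constant and a coboundary, $f$ equals
$$g(x,a)=\frac{F_a(x)}{p(a)}-\sum_bF_b(x),\qquad F_a=\sum_tc(at)\,e_t,$$
where $c(w)$ counts the contexts that end with $w$.

Both $g$ and the scores have conditional mean zero given $x$. A constant plus a coboundary with this property is zero, by irreducibility. So $g$ is a combination of scores and depends on $x$ only through its context. Consequently, when $x$ and $x'$ share a context, $(F_a(x)-F_a(x'))/p(a)$ does not depend on $a$.

If the tree is not a finite-state machine, there is a word $t$ that is not a node and has $c(at)>0$ for some $a$. Choose a longest such word, write it as $ub$, and take a letter $b'\ne b$. Pasts beginning with $ub$ and $ub'$ share a context. By maximality, their values of $F_a$ differ by
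$$\frac{\ell_a(p)}{p(u)p(b)p(b')},\qquad \ell_a(p)=c(aub)\,p(b')-c(aub')\,p(b).$$
Thus $\ell_a(p)p(a')=\ell_{a'}(p)p(a)$ identically in $p$. This forces $\ell_a(p)=\lambda p(a)$ for a single constant $\lambda$. Taking $a=b'$ gives $\lambda\ge0$, and taking $a=b$ gives $\lambda\le0$. Hence $c(aub)=0$ for all $a$, a contradiction. □

## IX. Continuous Alphabets

Let the alphabet be a compact metric space with a finite reference measure. Let $\Theta\subset\mathbb R^d$ be compact and subanalytic with nonempty interior. Suppose that $p_\theta(y)$ is a positive density for $\theta$ near $\Theta$, and that it and its first two derivatives in $\theta$ are jointly continuous. Suppose also that $I(\theta)$ is positive definite and that distinct points of $\Theta$ give distinct distributions.

Identify $M$ with $\Theta$ and $M^\circ$ with its interior. Let $\Delta$ be the set of Borel probability measures on the alphabet, which is compact in the weak topology. Types are empirical measures, and strategies are densities.

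*Theorem 5:* In this setting Theorems 0, 1, and 3 and formula (2) hold.

*Proof:* Apply (F2) to $\Theta$. The functions $L_\nu\circ\varphi$ have uniformly bounded first and second derivatives, so the proofs of Lemmas 1 and 2(a) apply with all $A_i=0$. The function $L_\nu(p_\theta)$ and its first two derivatives are jointly continuous in $(\nu,\theta)$, which is what Lemmas 3(a) and 4 require. In Lemma 3(b), the measure $\nu_\theta$ is nonnegative because $\nu_0\ge ap_0$ and the scores are bounded.

For Lemma 3(c), we may assume that $O$ is defined by the means of finitely many continuous functions. By Carathéodory's theorem, a measure with a bounded number of atoms matches $\nu_\theta$ on these functions and on $s_\theta$. Round its weights to multiples of $1/n$.

The proofs of Theorem 0, Theorem 1, (8), and (9) are otherwise unchanged. □

The Cauchy distributions fit this setting on the line with a point at infinity, with the standard Cauchy law as reference measure.

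With known unit scale and location $\theta$ in an interval, $I=1/2$ and
$$j_\theta(y)=\frac{2(1-u^2)}{(1+u^2)^2}\le2,\qquad u=y-\theta.$$
The point mass at $\theta$ lies in the cell and attains this bound. So $\beta=2$, and $b_n-r_n\to\log2$.

With location $\mu$ and scale $\sigma$ both unknown, the log density is $\log\sigma-\log(\sigma^2+(y-\mu)^2)$ plus a function of $y$. The second term is harmonic in $(\mu,\sigma)$, so $\operatorname{tr}j=1/\sigma^2$ for every $y$. Since $I$ is $1/(2\sigma^2)$ times the identity, $h=0$. The family is minimal, and $b_n-r_n\to0$.

## Appendix

*Lemma 1* (A uniform bound near the maximum of the likelihood): Let $A\subset[0,1]^m$ be compact and subanalytic of dimension at most $d'$, and take $\varphi:Z\to A$ from (F2). There are a constant $C_0$ and a finite measure $\lambda$ on $Z$, absolutely continuous on each component, with the following property.

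Suppose $\varphi(\hat z)$ maximizes $L_\nu$ over $A$ and the maximum is finite. Then for every $n$ there is a compact set $D\ni\hat z$ of diameter at most $C_0n^{-1/2}$ such that
$$\lambda(D)\ge n^{-d'/2},\qquad n\big[L_\nu(\varphi(\hat z))-L_\nu(\varphi(z))\big]\le C_0\quad\text{for }z\in D.$$

*Proof:* Consider a component of dimension $k\le d'$. Choose finitely many monomial charts, each defined on a neighborhood of $[-4,4]^k$, whose cubes $[-1,1]^k$ cover the component. On each larger cube place the measure $\prod_i|z_i|^{-1/2}dz$. Let $\lambda$ be the sum over all charts and components, with unit mass at isolated points.

Take a chart with $\hat z\in[-1,1]^k$, and reflect so that all $\hat z_i\ge0$. Letters with $\varphi_y\equiv0$ have $\nu(y)=0$, so
$$L_\nu(\varphi(z))=\sum_iA_i\log|z_i|+\psi(z).$$
Here $A_i\ge0$, and the first two derivatives of $\psi$ are bounded uniformly in $\nu$. Let
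$$D=\{z:\sqrt{\hat z_i}\le\sqrt{z_i}\le\sqrt{\hat z_i}+n^{-1/2}\text{ for all }i\}.$$
Then $\lambda(D)\ge(2/\sqrt n)^k$, and $0\le z_i-\hat z_i\le3/\sqrt n$ on $D$. Replacing $\psi$ by its linear approximation at $\hat z$ therefore costs $O(1/n)$. It remains to bound the contribution of each coordinate.

If $\hat z_i=0$, then $A_i=0$ and the linear term is $O(z_i)=O(1/n)$.

If $\hat z_i>0$, stationarity gives $A_i=c_i\hat z_i$, where $c_i=-\partial_i\psi(\hat z)$ is bounded and nonnegative. The decrease due to this coordinate is
$$c_i\big[z_i-\hat z_i-\hat z_i\log(z_i/\hat z_i)\big]\le2c_i\big(\sqrt{z_i}-\sqrt{\hat z_i}\big)^2\le2c_i/n.$$
Here we used $r^2-1-2\log r\le2(r-1)^2$ for $r\ge1$, which follows by differentiation. □

*Lemma 2* (A small mass covers the boundary and singularities): For each $\varepsilon>0$ there are a compact set $K\subset M^\circ$ and a measure $V$ on $M$ of mass at most $\varepsilon$ such that, for all large $n$:

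(a) $q_V(x^n)\ge e^{-\kappa_n}\hat p(x^n)$ whenever $x^n$ has a maximum-likelihood estimate outside $K$;

(b) $\mathbb E_p\log(p(X^n)/q_V(X^n))\le\kappa_n-d/2$ for every $p\in M\setminus K$.

*Proof:* Apply Lemma 1 to $M$. Let $Z'$ be the union of the components on which $\varphi$ attains rank $d$. By (F1), the set $M''=\varphi(Z\setminus Z')$ is compact and subanalytic of dimension less than $d$. If it is nonempty, apply Lemma 1 to it also, and let $\lambda''$ be the resulting image measure on $M''$. Let $C_0$ serve for both applications, and put $\Gamma=e^{C_0}(2\pi e)^{d/2}$.

Outside a null analytic subset of $Z'$, the map $\varphi$ is an immersion. Since $S$ has $d$-dimensional measure zero, the compact set $E=Z'\cap\varphi^{-1}(S)$ is $\lambda$-null. Choose open sets in $Z'$ with $E\subset N_0\subset\bar N_0\subset N$ and $\lambda(N)\le\varepsilon/(2\Gamma)$. Define
$$K=\varphi(Z'\setminus N_0),\qquad V=\Gamma\,\varphi_*(\lambda|_N)+c\lambda'',$$
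where $c>0$ makes the second mass at most $\varepsilon/2$. Then $K$ is compact and misses $S$.

Suppose $p\notin K$ maximizes $L_\nu$ over $M$. Either $p=\varphi(\hat z)$ with $\hat z\in N_0$, or $p\in M''$. In the first case the set $D$ of Lemma 1 lies in $N$ for large $n$. In the second, $p$ also maximizes $L_\nu$ over $M''$, and $cn^{-(d-1)/2}\ge\Gamma n^{-d/2}$ for large $n$. In both cases, uniformly in $\nu$,
$$V\{p':n[L_\nu(p)-L_\nu(p')]\le C_0\}\ge\Gamma n^{-d/2}.$$
Restricting the mixture to this set proves (a). For (b), take $\nu=p$ and restrict in the same way. Jensen's inequality bounds the expected regret by $C_0-\log(\Gamma n^{-d/2})=\kappa_n-d/2$. □

*Lemma 3* (Stability at inner points): Let $\nu_0$ be an inner point of the cell of $p_0=p_{\theta_0}$, and let $0<\varepsilon<1$. Then $J_0=J(\theta_0,\nu_0)$ is positive definite. For every sufficiently small closed coordinate ball $U$ centered at $\theta_0$, there are $\delta>0$, an open neighborhood $O$ of $\nu_0$, and a smaller concentric closed ball $U_1$ such that the following hold.

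(a) For $\nu\in O$, we have $J(\theta,\nu)\succeq(1-\varepsilon)J_0$ on $U$, and $L_\nu(p)\le L_\nu(p_0)-\delta$ on $M\setminus U$. In particular, if $\theta\in U$ and $E_\nu s_\theta=0$, then $\nu\in\mathcal C(p_\theta)$.

(b) There is a continuous map $\theta\mapsto\nu_\theta\in O\cap\mathcal C(p_\theta)$ on $U_1$ with $\nu_{\theta_0}=\nu_0$.

(c) There is a constant $C$ such that, for all large $n$ and all $\theta\in U_1$, some string has type in $O$ and total score $\sum_ts_\theta(x_t)$ of norm at most $C$.

*Proof:* Write $\nu_0=(1-a)\nu+ap_0$ with $\nu\in\mathcal C(p_0)$. Then $\nu_0$ is positive, $J_0\succeq aI(\theta_0)$, and
$$L_{\nu_0}(p_0)-L_{\nu_0}(p)\ge aD(p_0\|p).$$
So $p_0$ is the only maximizer of $L_{\nu_0}$. For $\nu$ near $\nu_0$, the function $\exp L_\nu(p)$ is jointly continuous in $\nu$ and $p\in M$, and $J$ is jointly continuous near $\theta_0$. Compactness gives both inequalities in (a). The last assertion of (a) follows from concavity on $U$.

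For (b), put $\nu_\theta=\nu_0+u_\theta^T\nabla p_{\theta_0}$, with $u_\theta$ chosen so that $E_{\nu_\theta}s_\theta=0$. This is a linear system with continuous coefficients. At $\theta_0$ its matrix is $I(\theta_0)$ and its solution is zero. So $\nu_\theta$ is a distribution in $O$ for $\theta$ near $\theta_0$, and (a) places it in the cell.

For (c), round $n\nu_\theta$ to integer counts with sum $n$. The resulting types lie in $O$ for large $n$, because $\{\nu_\theta:\theta\in U_1\}$ is compact. □

*Lemma 4* (Laplace approximation): Let $w$ be positive, continuous, and $\omega$-integrable on $M^\circ$. Let $v_p(y)$ be bounded and continuous, and put
$$Q(x^n)=\int\prod_tp(x_t)\big(1+v_p(x_t)/n\big)\,w(p)\,\omega(dp).$$
Suppose a sequence of strings has types $\nu_n\to\nu$ and maximum-likelihood estimates $p_n\to p\in M^\circ$. Then $\nu\in\mathcal C(p)$ and
$$\liminf e^{\kappa_n}\frac{Q(x^n)}{\hat p(x^n)}\ge\frac{w(p)\exp E_\nu v_p}{|G(p,\nu)|^{1/2}},$$
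where the right side is infinite if $G$ is singular. If the types converge to an inner point of $\mathcal C(p)$, then $p_n\to p$ automatically, and the ratio converges to the right side.

*Proof:* Membership in the cell follows from the closedness noted in Section II. Let $\theta_n\to\theta$ be the coordinates of $p_n\to p$. Restrict the integral to a coordinate ball and substitute $\theta_n+u/\sqrt n$. The gradient of $L_{\nu_n}$ vanishes at $\theta_n$. So for each fixed $u$, the integrand divided by $\hat p(x^n)$ tends to
$$w(p)\,|I(\theta)|^{1/2}\exp\big(E_\nu v_p-\tfrac12u^TJ(\theta,\nu)u\big).$$
Fatou's lemma gives the inequality.

At an inner point, Lemma 3(a) with arbitrarily small $U$ shows that $p_n\to p$. It also makes the contribution from outside $U$ exponentially small and gives a Gaussian bound on the integrand inside $U$. Dominated convergence completes the proof. □
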